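# Provable Dataset Distillation for Deep Residual Networks Trained from Small Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on large datasets is expensive, and dataset distillation seeks a few synthetic examples that produce the same model. Chen, Huang and Weng showed that one example per class suffices for ridge regression on a fixed surjective feature map, and asked what happens when the features are learned. We answer this for ReLU residual networks of any depth, applied to a whole input or to its patches with average pooling.

Given a stable network with $P$ distinct parameters, $k$ outputs and input dimension $D$, we explicitly construct one dataset of $O(k+P/D)$ examples. With high probability, full-batch gradient descent on this dataset makes a new network uniformly $\varepsilon$-close to the given one after three steps, and keeps it so up to any prescribed horizon. All parameters are trained together, and the construction never sees the random initial weights. The new network is polynomially wider, its biases and readout start at zero, its initialization scale and learning rate are polynomially small, and the labels are polynomially large.

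For numbers of logarithmic precision, the size is worst-case optimal up to a logarithmic factor. A neuron shared by consecutive layers is counted once. As a result, any program whose workspace fits in the input dimension can be taught with a number of examples that does not depend on its running time.

## 1 Introduction

The cost of deep learning grows with the data it consumes. Dataset distillation [16] replaces a training set by a much smaller synthetic one. In its most useful form, the recipient initializes a deep network at random, trains every layer on the synthetic set, and obtains the model that the full data would have produced.

Known size guarantees cover simpler learners. Izzo and Zou [7] and Maalouf et al. [12] treat linear and kernel models. Chen, Huang and Weng [5] show that $k$ examples, computed analytically from the trained weights, are necessary and sufficient for kernel ridge regression (KRR) with $k$ outputs and a surjective feature map. They leave learnable features open. Kinoshita, Nishikawa and Toyoizumi [9] allow feature learning in two-layer networks, trained one layer at a time from a fixed reference initialization.

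Depth and unknown initialization create two obstacles. The data must assign different roles to layers that are statistically identical. They must also specify high-dimensional hidden weights through an error signal that may be a single number.

In this paper, we show that for deep residual networks with small initialization, *the distilled set needs to contain only a constant times as many numbers as the model it teaches, plus a constant number of examples per class*. Table 1 compares the results. Our contributions are the following.

- In Sec. 4.1, we distill any stable residual network into $O(k+P/D)$ examples for a polynomially wider network. When $P\le kD$, this is a constant number per class. The surjective KRR models of [5] lie in the same regime, since they have $P=kp$ with feature dimension $p\le D$.
- In Sec. 4.2, we show that both terms are necessary in the worst case, the second up to the number of bits per entry.
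- In Sec. 5, we apply the result to fully connected, weight-tied and algorithmic original models. In the last two cases the number of examples is independent of depth.

**Table 1:** Size guarantees for dataset distillation. The settings differ: [5, 7] recover parameters exactly, and [9] analyzes practical distillation algorithms.

| | Trained model | What is trained | Size |
|---|---|---|---|
| [7] | linear ridge regression, all penalties | linear map | $D$ |
| [12] | $p$ random Fourier features | last layer | $p$ |
| [5] | KRR, surjective features | last layer | $k$ |
| [9] | two layers, width $n$, $r$-index target | one layer at a time, fixed initialization | $\tilde\Theta(r^2D+n)$ numbers |
| This work | residual network, any depth | all parameters, unknown small initialization | $O(k+P/D)$ |

## 2 Related works

**Dataset distillation.** Wang et al. [16] introduced the problem for both fixed and random initializations. Later methods match gradients [19] or use a kernel surrogate [13]. Kim et al. [8] store several training examples in one image, and we similarly store several in the patches of one image.

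**Theoretical analysis of dataset distillation.** Besides the works above, Luo and Xu [11] derive scaling laws across training configurations. Iterative machine teaching [10] selects examples as training proceeds, whereas our dataset is fixed in advance. Abbe and Sandon [1] and Welper [17] prove universality of gradient descent by designing the network. Here everything specific to the task is in the data.

**Techniques.** We borrow several ideas:

- finite differences of ReLU functions, from memorization constructions [3];
- differences across a kink to isolate a neuron, from model extraction [4];
- feature learning by one large step [6];
- the expansion of a residual network into paths [15];
- the simulation of machines by recurrent networks [14].

## 3 Preliminaries

### 3.1 Dataset Distillation

An *image* $X=(x_1,\dots,x_N)$ consists of $N$ *patches* in $\mathbb R^d$, so $D=Nd$. Labels lie in $\mathbb R^k$. A patch network $f$ defines the model
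$$F(X)=\frac1N\sum_{i=1}^N f(x_i).$$
For $N=1$ this is an ordinary network. For $N>1$ it is a convolutional network with non-overlapping patches, pointwise layers and average pooling, similar to [2].

We write $\sigma(z)=\max(z,0)$ and $\bar h=(h,1)$. For $\xi\in\mathbb R^{d+1}$ we write $\xi=(\xi',\xi^\circ)$, where $\xi^\circ$ is the bias coordinate. Norms are Euclidean or operator norms.

### 3.2 Dataset Distillation for Residual Networks

**Original model.** The model obtained from the original data has $L$ blocks and $R\ge1$ distinct neurons $(v_j^*,w_j^*)\in\mathbb R^d\times\mathbb R^{d+1}$. Neuron $j$ is used in an interval $I_j\subseteq\{1,\dots,L\}$ of blocks:
$$h_0^*=x,\qquad h_l^*=h_{l-1}^*+\sum_{j:\,l\in I_j}v_j^*\,\sigma(w_j^*\cdot\bar h_{l-1}^*),\qquad f^*(x)=W^*h_L^*.$$
Without weight sharing, each $I_j$ is a single block. The number of distinct parameters is $P=R(2d+1)+kd$.

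**Definition 3.1.** Let $\Lambda\ge1$ and $0\in\mathcal X\subseteq\mathbb R^d$. The model is *$\Lambda$-stable on $\mathcal X$* if the following hold for all $x\in\mathcal X$.

1. The norms of $W^*$, $v_j^*$, $w_j^*$ and $\bar h_l^*(x)$ are at most $\Lambda$.
2. We have $\|J_b\cdots J_a\|\le\Lambda$ for all $a\le b$ and all matrices $J_l=I+\sum_{j:\,l\in I_j}\gamma_{j,l}\,v_j^*(w_j^{*\prime})^\top$. Here $\gamma_{j,l}=\mathbf 1[w_j^*\cdot\bar h^*_{l-1}>0]$ if $|w_j^*\cdot\bar h^*_{l-1}|\ge1/\Lambda$, and $\gamma_{j,l}\in[0,1]$ is arbitrary otherwise.

Every network is stable on every bounded set for some $\Lambda$. The value of $\Lambda$ affects the width and precision below, but not the number of examples.

**Distilled dataset model.** The new network has $L+1$ blocks of $n$ neurons, with no sharing between blocks:
$$h_0=x,\qquad h_l=h_{l-1}+\sum_{u\in\text{block }l}v_u\,\sigma(w_u\cdot\bar h_{l-1}),\qquad f_\theta(x)=Wh_{L+1}.$$
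Initially $w_u=(\tau g_u,0)$, $v_u=\tau\tilde g_u$ and $W=0$, where all $g_u,\tilde g_u$ are independent $\mathcal N(0,I_d)$. Zero biases and a zero readout are also used in practice [18]. Training is gradient descent on the squared loss over the distilled set $S$:
$$\theta_{t+1}=\theta_t-\eta\,\nabla_\theta\,\frac12\sum_{(X,y)\in S}\|F_{\theta_t}(X)-y\|^2.$$

## 4 Dataset Distillation for Deep Residual Networks

### 4.1 Analytical Computation

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $\varepsilon,\delta\in(0,1)$ and $T\ge3$, and let the original model be $\Lambda$-stable on $\mathcal X$. Suppose*
$$n\ge\Big(\frac{dkLR\Lambda}{\varepsilon\delta}\Big)^C,\qquad 0<\tau\le(nNT)^{-C},\qquad 0<\eta\le\tau^2.$$
*From the original model and these hyperparameters, without seeing $\theta_0$, Algorithm 1 constructs a dataset of*
$$m\le4k+6+\frac{72R+8k+24}{N}$$
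*images such that, with probability at least $1-\delta$ over $\theta_0$,*
$$\sup_{X\in\mathcal X^N}\|F_{\theta_t}(X)-F^*(X)\|\le\varepsilon\qquad\text{for every }3\le t\le T.$$
*The patches lie in the unit ball and the labels have norm at most $N/\eta^2$. The conclusion persists if every entry of the dataset is changed by at most $\eta^2$.*

Thus $m=O(k+P/D)$. With the smallest allowed $n$ and the largest allowed $\tau$ and $\eta$, each entry needs only $O\big(\log\frac{dkLR\Lambda NT}{\varepsilon\delta}\big)$ bits, and the algorithm runs in expected polynomial time.

*Proof sketch.* The full proof is in Appendix B. Apart from a weak seed signal, the patches form small clusters whose gradients cancel unless some neuron switches on or off inside the cluster. Each step of training moves the kinks, and so determines which clusters act next.

1. The seed gives the readout a small known value.
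2. All kinks initially pass through the origin. Clusters there split the neurons of every block into groups with known directions and small norms. One group is a *clock*: it shifts the hidden state slightly in each block. Each group therefore switches at a different input in each block, which lets the data address individual blocks.
3. A four-point cluster switches a *carrier* group in chosen blocks and a *reader* group in the last block. Its alternating sum retains only the paths through both groups. The input supplies the desired incoming weight, and the reader sends the desired outgoing weight backward. The carriers are the smallest factor on these paths, so they receive the largest gradient and are overwritten. Similar clusters write the readout.

After step 3 no kink meets any cluster, and the parameters barely move. □

**Discussion.** The theorem concerns what a small dataset can encode, and it is not a practical recipe. The images are unrealistic, the polynomial exponents are large, and the cancellations need full batches. The large labels make the first three steps large, and the training loss is not driven to zero. Recovery is approximate and concerns the function rather than its parameters.

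### 4.2 Lower Bounds and Label Distillation

**Theorem 4.2.** *Let $d\ge\max(3,k)$, $\Lambda\ge4d$ and $\varepsilon<1/(16R^2)$, and let $\mathcal X$ be the unit ball. Suppose that for every $\Lambda$-stable model with $L$ blocks and $R$ neurons, some dataset of at most $m$ images gives uniform error at most $\varepsilon$ with probability greater than $1/2$.*

1. *For the learner of Sec. 3.2, $m\ge k$.*
2. *For any learner, if each entry has $b$ bits, then $m\ge\dfrac{R(d-2)-1}{(Nd+k)\,b}$.*
3. *If, in addition, the images are the first members of a fixed sequence and only the labels are chosen, then $m\ge\dfrac{R(d-2)-1}{k\,b}$.*

The proof is in Appendix C. Parts 1 and 2 give $m=\Omega(k+R/(Nb))$, which matches Theorem 4.1 up to its logarithmic $b$. Part 3 shows that choosing the inputs is essential, as [5] found for linear regression.

## 5 Applications

### 5.1 Fully Connected and Weight-Tied Models

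**Example 5.1 (Fully connected networks).** Consider a bias-free ReLU network with hidden widths $d_l\le r\le d$ and weight matrices $W^{(l)}$ of norm at most one. Let $E$ project onto the first $r$ coordinates. After zero padding, layer $l$ is the residual block
$$h\mapsto h-\sigma(Eh)+\sigma(-Eh)+\sigma(W^{(l)}h).$$
This model is $2$-stable on the unit ball and has $R=2r+\sum_l d_l$. Taking $r=\max_l d_l$, we see that $O(k+\sum_l d_l)$ examples teach it to a residual network.

**Example 5.2 (Weight-tied networks).** One block of $r$ neurons iterated $L$ times has $R=r$. It is taught by $O(k+r/N)$ examples, whatever the value of $L$.

### 5.2 Distilling Programs

**Theorem 5.3.** *Fix a Turing machine $U$ with one work tape and a read-only program tape. There is a constant $C_U$ with the following property. Suppose a program of $K\ge2$ bits makes $U$ compute $g:\{0,1\}^s\to\{0,1\}$ in time $t_0$, using $s_0\ge s$ work cells. Let $d\ge C_U(s_0+\log K)$ and $N=k=1$, and pad inputs with zeros. Then*
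$$O_U\big(s_0+\sqrt K+K/d\big)$$
*examples teach $g$, in the sense of Theorem 4.1 with $\varepsilon=1/3$, to a network of depth $O_U(t_0)$ and width polynomial in $d,K,t_0,1/\delta$.*

Rounding the output recovers $g$ on every input. The running time affects the size of the dataset only through $O(\log t_0)$ bits per entry. The proof is in Appendix C.

## 6 Conclusion and Future Works

The analytic approach of [5] extends to deep residual networks whose parameters are all trained from an unknown small initialization. A dataset of $O(k+P/D)$ examples suffices, and at logarithmic precision this is worst-case optimal up to a logarithm.

We do not know whether the same size is attainable with bounded labels, with initialization of standard scale, or when the trained network has no skip connections or has the width of the original.

## References

[1] E. Abbe, C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.

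[2] W. Brendel, M. Bethge. Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. ICLR, 2019.

[3] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.

[4] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[5] Y. Chen, W. Huang, T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. NeurIPS, 2024.

[6] A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

[7] Z. Izzo, J. Zou. A theoretical study of dataset distillation. NeurIPS Workshop on Mathematics of Modern Machine Learning, 2023.

[8] J.-H. Kim et al. Dataset condensation via efficient synthetic-data parameterization. ICML, 2022.

[9] Y. Kinoshita, N. Nishikawa, T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.

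[10] W. Liu et al. Iterative machine teaching. ICML, 2017.

[11] Luo, Xu. Utility boundary of dataset distillation: scaling and configuration-coverage laws. arXiv:2512.05817, 2025.

[12] A. Maalouf et al. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.

[13] T. Nguyen, Z. Chen, J. Lee. Dataset meta-learning from kernel ridge-regression. arXiv:2011.00050, 2020.

[14] H. Siegelmann, E. Sontag. On the computational power of neural nets. J. Comput. System Sci., 1995.

[15] A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.

[16] T. Wang, J.-Y. Zhu, A. Torralba, A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

[17] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664, 2020.

[18] H. Zhang, Y. Dauphin, T. Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.

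[19] B. Zhao, K. R. Mopuri, H. Bilen. Dataset condensation with gradient matching. arXiv:2006.05929, 2020.

# Appendices

**Algorithm 1** Dataset distillation for residual networks

1. Rewrite the original model with absolute-value units, and perturb them into general position (A.1).
2. Define the groups and their arcs (A.2).
3. Form the signed sum $\Phi$ of network evaluations (A.3).
4. Pack the terms of $\Phi$ into labeled images (A.4).

## A The Construction

Put $Q=dkLR\Lambda/(\varepsilon\delta)$ and $Z=nNT$. A number is *moderate* if its absolute value lies between $Q^{-c}$ and $Q^c$. In Appendices A and B, $O(x)$ means a quantity of norm at most $Z^c x$. The letter $c$ in exponents denotes absolute constants that do not depend on $C$. Set
$$\zeta=\tau^{1/13},\qquad\mu=\zeta^2,\qquad\omega=\zeta^5,\qquad\lambda=\zeta^6,\qquad\nu=\zeta^{20}.$$
Then $\eta\le\zeta^{26}$. We take $C$ large enough that every $O(\zeta)$ below is smaller than every $Z^{-c}$ below.

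Let $\iota=C_0R\Lambda^3\varepsilon_0$, where $C_0$ is a large absolute constant. Choose a moderate $\varepsilon_0>0$ with
$$\varepsilon_0\le\frac{\varepsilon}{40k\Lambda^2},\qquad 4\Lambda(L+1)\iota\le\frac{\varepsilon}{8\Lambda^2}.\tag{1}$$

### A.1 Units

A *unit* $(a,\xi)$ contributes $\frac12a|\xi\cdot\bar h|$ to a block. For $|z|\le3\Lambda^2$,
$$\sigma(z)=\tfrac12|z|+\tfrac14|z+3\Lambda^2|-\tfrac14|z-3\Lambda^2|.$$
Accordingly, replace each neuron $(v^*,w^*)$ by the three units $(v^*,w^*)$ and $(\pm v^*/2,\ w^*\pm(0,3\Lambda^2))$, used in the same blocks. Add a *shift unit* with $a=0$ and $\xi=(0,1)$, used in all blocks $1,\dots,L$. Index the units as $(a_j,\xi_j,I_j)$ for $0\le j\le3R$, with $j=0$ the shift unit.

Let $\mathcal P$ consist of distinct, equally spaced points of $[0,\varepsilon_0]$, including both endpoints, named
$$0,\quad p_*,\quad p_0,\dots,p_{3R},\quad p_1',\dots,p_k'.$$

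We now move each row of $W^*$, each $a_j$ and each $\xi_j$ by at most $\varepsilon_0$, keeping the names $a_j,\xi_j$. Write the new rows as $r_io_i$ with $r_i>0$ and $\|o_i\|=1$. Put $e=o_1$ and fix a unit vector $e_\perp\perp e$. The points $pe$ with $p\in\mathcal P$ are the *anchors*. We require the following numbers to be moderate:
$$r_i,\quad a_j\cdot e,\quad a_j\cdot e_\perp,\quad a_j\cdot a_0,\quad\xi_j'\cdot a_0,\quad\xi_j\cdot(e,-p_j),\quad\xi_j\cdot(pe,1)\ \ (p\in\mathcal P).\tag{2}$$

To achieve this, perturb in three rounds: first the rows, then $a_0$, then the rest. In each round, the requirement on a vector is that polynomially many affine functions of it, with moderate gradients, stay away from zero. For a row, use its first coordinate. The requirement on $a_0\cdot a_0$ follows from the one on $a_0\cdot e$.

For a uniform point in a cube of side $\varepsilon_0/\sqrt{d+1}$, an affine function $\ell$ satisfies
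$$\Pr(|\ell|\le x)\le\frac{2x(d+1)}{\varepsilon_0\|\nabla\ell\|}.$$
By a union bound, a random draw therefore succeeds with probability at least $1/2$. We repeat it until it does.

### A.2 Groups

A *group* $G$ has a vector $z_G=(q_G,-p_G)$, a class $i_G$, a scale $s_G$ and a mass $\kappa_G$.

| Group | $q_G$ | $p_G$ | $i_G$ | $s_G$ | $\kappa_G$ |
|---|---|---|---|---|---|
| clock | $e$ | $-1$ | $1$ | $\zeta$ | $\kappa$ |
| carrier $j$ | $e$ | $p_j$ | $1$ | $\lambda$ | $\kappa_j$ |
| reader $j$ | $q_j=a_j/(a_j\cdot e)$ | $p_j$ | $1$ | $\mu$ | $\kappa$ |
| writer $i$ | $e$ | $p_i'$ | $i$ | $\mu$ | $\kappa$ |

In every case $q_G\cdot e=1$. Number the groups $1,\dots,\Gamma$, where $\Gamma=6R+k+3$. Put $\psi=1/(4\Gamma\max_G\|q_G\|)$ and $\kappa=\psi/8$. With $b_j=\xi_j\cdot(e,-p_j)$, define
$$c_j=\operatorname{sgn}\big((a_j\cdot e)b_j\big)\frac{c_*}{|\xi_j^\circ|},\qquad\kappa_j=\frac{|a_j\cdot e|}{c_j^2\kappa^2|b_j|},$$
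where $c_*>0$ is moderate and large enough that all $\kappa_j\le\kappa$. Then
$$c_j|c_j|\,\kappa^2\kappa_j\,b_j\,q_j=a_j.\tag{3}$$

Let $y(\varphi)=\cos\varphi\,e_\perp+\sin\varphi\,e$ and $y_G^\pm=y(G\psi\pm\vartheta_G)$, with $\vartheta_G$ chosen so that
$$q_G\cdot(y_G^+-y_G^-)=\pi p_G^2\kappa_G.\tag{4}$$
The left side equals $2\sin\vartheta_G\,[\cos G\psi-(q_G\cdot e_\perp)\sin G\psi]$, and the bracket lies in $[\frac12,\frac32]$. So (4) has a solution with $0<\vartheta_G<\psi/2$. The arcs from $y_G^-$ to $y_G^+$ are therefore disjoint, and their angles lie in $(0,\pi/2)$.

### A.3 Probes

Write $f_i$ for output $i$ of $f_\theta$. A *probe* is the combination
$$\mathcal D_i(x,\xi)=\nu^{-1}\big[f_i(x+\nu(\xi'-\xi^\circ x))-f_i(x)\big]+\xi^\circ f_i(x).$$
Put $\rho_p=\zeta^2\kappa(1+p)/2$. Let $\Phi(\theta)$ be the sum of the following terms.

**Seeds.** For each class $i$, take $\mathcal D_i(p_*e,\ \omega(o_i,0))$.

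**Recruiting clusters.** For each group $G$, take
$$\sum_{\pm}\pm\,\mathcal D_{i_G}\Big(\zeta y_G^\pm,\ \frac{s_G\,z_G}{\omega\tau\sqrt n\,|p_G|}\Big).$$

**Unit clusters.** Let $I_j=[l_1,l_2]$. For signs $\mathsf a,\mathsf b$, put $x_{\mathsf{ab}}=p_je+\rho_{p_j}y$, where $y\in\operatorname{span}(e,e_\perp)$ solves
$$e\cdot y=\begin{cases}\frac32-l_1,&\mathsf a=+1,\\[2pt] \frac12-l_2,&\mathsf a=-1,\end{cases}\qquad q_j\cdot y=-L+\frac{\mathsf b}2.$$
By (2), the solution exists and is $O(1)$. Take
$$\sum_{\mathsf a,\mathsf b}\mathsf{ab}\;\mathcal D_1\Big(x_{\mathsf{ab}},\ \frac{c_j\,\xi_j}{2\omega\mu^2\lambda}\Big).$$

**Readout clusters.** For each class $i$, take
$$\sum_\pm\pm\,\mathcal D_i\Big(p_i'e+\rho_{p_i'}\big(-L\pm\tfrac12\big)e,\ \frac{r_i\,(e,0)}{\kappa\mu^2}\Big).$$

Every second argument is $O(\zeta^{-17})$. Hence the two points of a probe are $O(\zeta^3)$ apart.

### A.4 Packing

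There are $24R+5k+10$ probes. The bracket of each is a *pair* $\gamma[f_i(x)-f_i(\tilde x)]$ with $\gamma=1/\nu$.

The remaining terms $\xi^\circ f_i(x)$ vanish for seeds and readout clusters. They form one pair per recruiting cluster, with $\gamma=s_G/(\omega\tau\sqrt n)$, and two pairs per unit cluster, with $\gamma=c_*/(2\omega\mu^2\lambda)$.

So $\Phi$ is a sum of $36R+6k+15$ pairs. They fall into $2k+3$ types $(i,\gamma)$: $k$ for the brackets, $k$ for readers and writers, and one each for the clock, the carriers and the unit clusters.

Split each type into batches of $N$ pairs, padding with the zero pair $x=\tilde x=p_*e$. Each batch gives two images. One has patches $x$, the other has patches $\tilde x$, and their labels are $\pm N\gamma/\eta$ times the $i$-th basis vector. Then
$$\eta\sum_{(X,y)\in S}y\cdot F_\theta(X)=\Phi(\theta).\tag{5}$$
Since $\lceil x/N\rceil\le1+(x-1)/N$ for positive integers $x$,
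$$m\le2(2k+3)+\frac{2(36R+4k+12)}N.$$
All patches have norm at most $\varepsilon_0+O(\zeta)$, and all $\gamma\le1/\nu\le1/\eta$. This proves the size and norm claims of Theorem 4.1.

## B Proof of Theorem 4.1

### B.1 The Limit Network

For a neuron $u$ and a group $G$, let
$$\chi=\mathbf 1[g_u\cdot y_G^+>0]-\mathbf 1[g_u\cdot y_G^->0].$$
The sign of $g_u\cdot y(\varphi)$ is that of $g_u\cdot e_\perp+(g_u\cdot e)\tan\varphi$. Hence $\chi\ne0$ for at most one $G$, and in that case $\chi=\operatorname{sgn}(g_u\cdot e)$. We then say that $u$ *belongs to* $G$, and set
$$\alpha_u=\frac{\chi\;o_{i_G}\cdot\tilde g_u}{\sqrt n\,|p_G|},\qquad\beta_u=\frac{\chi\;q_G\cdot g_u}{\sqrt n\,|p_G|}.$$
Carriers have $\beta_u\ge0$. A neuron that belongs to no group is *idle*. Define
$$A_{G,l}^\pm=\frac1{\kappa_G}\sum_{u\in G,\ u\in\text{block }l}\beta_u\,\sigma(\pm\alpha_u).$$
For a unit vector $y$, $\mathbb E[g\,\mathbf 1[g\cdot y>0]]=y/\sqrt{2\pi}$. Together with (4), this gives
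$$\mathbb EA_{G,l}^\pm=\frac12,\qquad\operatorname{Var}A_{G,l}^\pm\le\frac{\|q_G\|^2}{n\,p_G^4\kappa_G^2}.$$
By Gaussian tail and density bounds, Chebyshev's inequality and union bounds, each of the following events has probability at least $1-\delta/3$.

- **(E1)** All $g_u$ and $\tilde g_u$ are $O(1)$. The numbers $g_u\cdot e$, $g_u\cdot a_0$, $g_u\cdot y_G^\pm$ and $\tilde g_u\cdot o_i$ all have absolute value at least $Z^{-c}$.
- **(E2)** All $|A_{G,l}^\pm-\frac12|\le\varepsilon_0/(8L)$.

Let $A_j$ be $A^++A^-$ for reader $j$ in block $L+1$, and put
$$B_{j,l}^\pm=A_j^2\,A_{\text{carrier }j,\,l}^{\pm\operatorname{sgn}c_j}.$$
Under (E2), $|B_{j,l}^\pm-\frac12|\le\varepsilon_0$. The *limit network* has blocks
$$\Psi_l(h)=h+\sum_{j:\,l\in I_j}a_j\big[B_{j,l}^+\sigma(\xi_j\cdot\bar h)+B_{j,l}^-\sigma(-\xi_j\cdot\bar h)\big],\qquad1\le l\le L.$$
Denote its states by $\hat h_l(x)$.

For $x\in\mathcal X$, the *tubes* are the balls of radius $1/(4\Lambda^2)$ around the states $h_l^*(x)$. An *$\iota'$-orbit* is a sequence with $\|h_l-\Psi_l(h_{l-1})\|\le\iota'$ whenever $h_{l-1}$ lies in its tube.

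**Lemma B.1.** *Assume (E2). Fix $x\in\mathcal X$ and consider orbits that start within $\iota$ of $x$.*

1. *Every $\iota$-orbit stays within $\varepsilon/(8\Lambda^2)$ of $h_l^*(x)$.*
2. *If $\iota'\le\iota$, two $\iota'$-orbits that start within $\iota'$ of each other stay within $4\Lambda(L+1)\iota'$ of each other.*
3. *Products of consecutive Jacobians of the $\Psi_l$, taken at points of the tubes, have norm at most $2\Lambda$.*

*Proof.* Inside a tube, the two offset units of a neuron have fixed signs, and $\xi_0\cdot\bar h\ge\frac12$. The pre-activation of a neuron's first unit is within $1/\Lambda$ of the original $w^*\cdot\bar h_{l-1}^*(x)$.

Up to perturbations of size $\varepsilon_0$, the first unit has slope in $[-\frac12,\frac12]$, and the offset units together have slope $\frac12$. Their sum is a value of $\gamma_{j,l}$ allowed in Definition 3.1. Thus on the tube, $\Psi_l$ is within $\iota$ of the original block. Its Jacobians, and their averages along segments, are within $\iota$ of an allowed $J_l$.

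Expand a product of such matrices in the error terms. A term with $i$ error factors has norm at most $\Lambda^{i+1}\iota^i$. The total is at most $\Lambda(1+\Lambda\iota)^L\le2\Lambda$, which proves part 3.

While two $\iota'$-orbits remain in the tubes, each block multiplies their difference by one such matrix and adds at most $2\iota'$. This gives the bound in part 2.

The original trajectory is itself an $\iota$-orbit. By (1) and induction on $l$, every $\iota$-orbit remains in the tubes and satisfies part 1. □

**Lemma B.2.** *With probability at least $1-\delta$, (E1), (E2) and the following all hold.*

- **(E3)** *For every anchor $x$, every $1\le l\le L$ and every $w$ among the vectors $\xi_j$, $z_G$ and $(g_u,0)$, we have $|w\cdot(\hat h_l(x),1)|\ge Z^{-c}$.*

*Proof.* Fix $x,l,w$. Among the neurons of carrier $0$ in block $l$ with $c_0\alpha_u>0$, let $u_*$ maximize $\beta_u$. Condition on all $g_u$, all signs of the $\alpha_u$, and all $\tilde g_u$ with $u\ne u_*$.

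This fixes $\hat h_{l-1}(x)$ and $A_0$, and leaves $|\alpha_{u_*}|$ half-normal with scale $1/(\sqrt n\,p_0)$. The quantity $w\cdot(\hat h_l(x),1)$ is affine in $|\alpha_{u_*}|$, with slope
$$(w'\cdot a_0)\,A_0^2\,\kappa_0^{-1}\,\beta_{u_*}\,\sigma\big(\xi_0\cdot(\hat h_{l-1}(x),1)\big).$$
This slope is determined by the conditioning. On (E1) and (E2), its absolute value is at least $Z^{-c}$, for three reasons:

- $w'\cdot a_0$ is controlled by (2) and (E1);
- $B_{0,l}^+\ge\frac14$ forces $u_*$ to exist, with $\beta_{u_*}\ge Z^{-c}$;
- the last factor is at least $\frac12$, because by Lemma B.1 the anchor's trajectory lies in the tubes of $0\in\mathcal X$.

A density bound and a union bound, with a larger exponent $c$, show that (E1) and (E2) hold while (E3) fails with probability at most $\delta/3$. □

From now on assume (E1)–(E3). The rest of the proof is deterministic.

### B.2 The Form of the Update

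The *gate* of neuron $u$ at an input is $\mathbf 1[w_u\cdot\bar h_{l-1}>0]$. Pad $v_u$ and the rows $W_i$ with a zero, and set
$$M_l=I_{d+1}+\sum_{u\in\text{block }l}\text{gate}_u\;v_uw_u^\top.$$
Then $f_i(x)=W_iM_{L+1}\cdots M_1\bar x$. Suppose the two points of a probe have the same gates and no zero pre-activation. Since $(\xi'-\xi^\circ x,0)+\xi^\circ\bar x=\xi$, in a neighborhood of the current parameters we have
$$\mathcal D_i(x,\xi)=W_iM_{L+1}\cdots M_1\xi.\tag{6}$$
In particular, a cluster whose points all have the same gates has zero gradient. We call such a cluster *silent*.

At each iterate we will verify two conditions:

- the gates at every base point are unchanged by displacements of size $O(\zeta^3)$;
- the weights, and all products of consecutive $M_l$ at these points, are $O(1)$.

Under these conditions, (5) gives
$$\theta_{t+1}=\theta_t+\nabla\Phi(\theta_t)+O(\eta),\tag{7}$$
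where the error is the gradient of $\frac\eta2\sum\|F_\theta(X)\|^2$. Changing the dataset entries by $\eta^2$ preserves the gates and alters the update by $O(\eta^2/\nu)=O(\eta)$. So (7) also covers the last claim of the theorem.

We use two further facts. First, if $\Delta_l=M_l^+-M_l^-$, then
$$M_b^+\cdots M_1^+-M_b^-\cdots M_1^-=\sum_{l\le b}M_b^+\cdots M_{l+1}^+\,\Delta_l\,M_{l-1}^-\cdots M_1^-.\tag{8}$$
Second, if both weight vectors of $u$ are $O(s_u)$, then the derivative of any $M_l$ or $\Delta_l$ with respect to them is $O(s_u)$.

We write $W^{(t)}$ for the readout at time $t$.

### B.3 Steps One and Two

Since $W^{(0)}=0$, the first step changes no neuron. At both $\theta_0$ and $\theta_1$ we therefore have $M_l=I+O(\tau^2)$.

The pre-activation of $u$ is $\tau(\zeta\,g_u\cdot y_G^\pm+O(\zeta^3))$ at a recruiting point. It is $\tau(p\,g_u\cdot e+O(\zeta^2))$ at a point near an anchor $pe\neq0$. By (E1), the unit and readout clusters are silent. The recruiting cluster of $G$ has
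$$\Delta_l=\sum_{u\in G,\ u\in\text{block }l}\chi\,v_uw_u^\top=O(\tau^2).$$

In each of the two steps, the seeds add $\omega(o_i+O(\tau^2))$ to $W_i$. The recruiting clusters add $O(\zeta\tau/\omega)=O(\omega\zeta^4)$. Hence
$$W_i^{(1)}=\omega(o_i+O(\zeta^4)),\qquad W_i^{(2)}=2\omega(o_i+O(\zeta^4)).\tag{9}$$

In the second step, differentiate the recruiting cluster of $G$ using (6) and (8). Derivatives that fall on $\Delta_l$ equal, up to $O(s_G\zeta^4)$, those of
$$\frac{s_G}{\tau\sqrt n\,|p_G|}\sum_{u\in G}\chi\,(o_{i_G}\cdot v_u)(w_u\cdot z_G).$$
Derivatives that fall on a factor $M$ are $O(\tau^2)$, and the seeds contribute $O(\omega^2\tau)$. Since $\tau\le\zeta^7s_G$, at $\theta_2$ we obtain
$$\begin{aligned}
u\in G:&\quad w_u=s_G\big(\alpha_uz_G+O(\zeta^4)\big),\qquad v_u=s_G\big(\beta_uo_{i_G}+O(\zeta^4)\big),\\
u\text{ idle}:&\quad w_u=\tau\big((g_u,0)+O(\zeta^4)\big),\qquad v_u=O(\tau).
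\end{aligned}\tag{10}$$
Put $s_u=s_G$ for $u\in G$, and $s_u=\tau$ for idle $u$.

### B.4 Step Three

**Gates.** At $\theta_2$ we have $M_l=I+O(\zeta^2)$, so $h_l=x+O(\zeta^2)$ at every patch.

At a recruiting point, an idle neuron has pre-activation $\tau(\zeta\,g_u\cdot y_G^\pm+O(\zeta^2))$, whose sign is the same for $+$ and $-$. A neuron of any group $G'$ has pre-activation $s_u(-\alpha_up_{G'}+O(\zeta))$. So the recruiting clusters are silent.

Now consider a patch $x=pe+\rho_py+O(\zeta^3)$ with $0\ne p\in\mathcal P$ and $y=O(1)$. The gates of idle neurons, and of groups with $p_G\ne p$, do not depend on $y$.

In block $l$, the clock adds $2\rho_pA_{\text{clock},l}^+\,e+O(\zeta^4)$ to the state. All other neurons add $O(\zeta^4)$. By (E2),
$$h_{l-1}=pe+\rho_p\big(y+(l-1+\epsilon_l)e\big)+O(\zeta^3),\qquad|\epsilon_l|\le\tfrac14.$$
A neuron of block $l$ in a group with $p_G=p$ therefore has pre-activation
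$$s_u\big(\alpha_u\rho_p\,(q_G\cdot y+l-1+\epsilon_l)+O(\zeta^3)\big).\tag{11}$$
In our clusters $q_G\cdot y$ is a half-integer. So the sign of (11) is that of $\alpha_u(q_G\cdot y+l-1)$. Consequently:

- in unit cluster $j$, changing $\mathsf a$ switches exactly carrier $j$ in the blocks $I_j$;
- in unit cluster $j$, changing $\mathsf b$ switches exactly reader $j$ in block $L+1$;
- readout cluster $i$ switches exactly writer $i$ in block $L+1$.

In each case the jump is $\Delta_l=\sum_u\operatorname{sgn}(\alpha_u)v_uw_u^\top$, summed over the switched neurons.

**Unit clusters.** By (6) and (8), cluster $j$ equals
$$\frac{c_j}{2\omega\mu^2\lambda}\sum_{l\in I_j}W_1\,\Delta_{L+1}\,M_L^+\cdots M_{l+1}^+\,\Delta_l\,M_{l-1}^-\cdots M_1^-\,\xi_j.$$
Here $\Delta_l=O(\lambda^2)$ for $l\in I_j$. By (9) and (10),
$$W_1\Delta_{L+1}=2\omega\mu^2\big(\kappa A_j\,(q_j,-p_j)^\top+O(\zeta^4)\big).$$

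Three kinds of derivative are small:

- on $W$, they are $O(\lambda/\omega)=O(\zeta)$;
- on $\Delta_{L+1}$, they are $O(\lambda/\mu)=O(\mu\zeta^2)$;
- on a factor $M$, they are $O(\lambda s_u)$.

The derivatives on $\Delta_l$ overwrite the switched carriers. We call these neurons *written*. At $\theta_3$ they satisfy
$$w_u=c_j\kappa A_j\operatorname{sgn}(\alpha_u)\beta_u\,\xi_j+O(\zeta^2),\qquad v_u=c_j\kappa A_j|\alpha_u|\,b_j\,q_j+O(\zeta^2).\tag{12}$$
Since $\beta_u\ge0$ and $A_j>0$, the leading terms in one block compute
$$c_j|c_j|\kappa^2A_j^2b_jq_j\sum_u|\alpha_u|\beta_u\,\sigma\big(\operatorname{sgn}(c_j\alpha_u)\,\xi_j\cdot\bar h\big).$$
By (3), this is exactly the $j$-th term of $\Psi_l$.

**Readout clusters.** Cluster $i$ equals
$$\frac{r_i}{\kappa\mu^2}\,W_i\,\Delta_{L+1}M_L\cdots M_1(e,0).$$
Its gradient in $W_i$ is $A_i'r_io_i+O(\zeta^2)$, where $A_i'$ is $A^++A^-$ for writer $i$ in block $L+1$. Its derivatives on $\Delta_{L+1}$ are $O(\omega/\mu)=O(\mu\zeta)$. Its derivatives on a factor $M$ are $O(\omega s_u)$.

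The seeds contribute $O(\omega)$ to $W$ and $O(\omega^2s_u)$ to neurons.

**Summary at $\theta_3$.**

- The readout is $W_i=A_i'r_io_i+O(\zeta)$.
- Written neurons satisfy (12).
- Readers and writers in block $L+1$ satisfy (10) with $O(\zeta)$ in place of $O(\zeta^4)$.
- All other neurons satisfy (10).

### B.5 All Later Steps

Reset $s_u=1$ for written neurons. Let $\Omega$ be the set of parameters in which $W$ is within $\zeta^4$ of its value at $\theta_3$, and each neuron $u$ is within $\zeta^4s_u$ of its value there. The summary above holds throughout $\Omega$. On the tubes, block $l\le L$ is thus $\Psi_l+O(\zeta^2)$, and block $L+1$ is the identity plus $O(\zeta^2)$.

**Accuracy on $\Omega$.** For $x\in\mathcal X$, Lemma B.1 gives
$$\|h_{L+1}-h_L^*\|\le\frac{\varepsilon}{8\Lambda^2}+O(\zeta^2).$$
Also $\|W-W^*\|\le3k\Lambda\varepsilon_0$ and $\|h_{L+1}\|\le2\Lambda$. By (1),
$$\|f_\theta(x)-f^*(x)\|\le6k\Lambda^2\varepsilon_0+\frac{\varepsilon}{8\Lambda}+O(\zeta^2)\le\varepsilon.$$
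Averaging over patches gives the same bound for $F_\theta$.

**All clusters are silent on $\Omega$.** The patches of a cluster or seed lie within $O(\zeta)$ of one anchor $x$. By Lemma B.1, applied at $0\in\mathcal X$, their states are $\hat h_l(x)+O(\zeta)$.

Each $w_u/s_u$ is within $O(\zeta)$ of a multiple of a vector listed in (E3), and by (E1) the multiplier is at least $Z^{-c}$ in absolute value. So the anchor determines every gate in blocks $2,\dots,L+1$.

In block $1$, the anchor determines the gates of written neurons by (2). The other neurons of block $1$ still satisfy (10) and receive the same inputs as at $\theta_2$. Their gates are therefore those found in B.4. The only neurons of block $1$ that switched inside a cluster there were the written ones. Hence every cluster is silent.

**The iterates stay in $\Omega$.** At each patch, the written neurons have the gates of the limit network at the anchor. The block Jacobians are therefore within $O(\zeta^2)$ of those of $\Psi_l$, or of the identity for block $L+1$.

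By Lemma B.1 and the expansion in its proof, products of these Jacobians are $O(1)$. So are products of the $M_l$, whose last column is a sum of such products applied to vectors of size $O(1)$. Thus (7) applies.

Only the seeds contribute to $\nabla\Phi$. One step moves $W$ by $O(\omega)=O(\zeta^5)$, and it moves neuron $u$ by $O(\omega s_u+\eta)=O(\zeta^5s_u)$. These bounds are uniform on $\Omega$, and $T\cdot O(\zeta^5)\le\zeta^4$. By induction, $\theta_t\in\Omega$ for $3\le t\le T$. This proves Theorem 4.1. □

## C Proofs for Lower Bounds and Applications

### C.1 Proof of Theorem 4.2

Evaluating on images whose patches are all equal reduces accuracy for $F$ to accuracy for $f$.

*Part 1.* This adapts the range argument of [5]. Since $W^{(0)}=0$, induction shows that the columns of $W^{(t)}$ lie in the span of the labels. Take $f^*(x)=(x_1,\dots,x_k)$. If $m<k$, some unit vector $y$ is orthogonal to all labels. The error at $x=(y,0)$ is then at least $1$.

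*Parts 2 and 3.* For bits $s_{j,i}$ with $1\le j\le R$ and $2\le i\le d-1$, let the first output be
$$f_s(x)=x_d+\frac1R\sum_{j=1}^R\sigma\Big(x_1-\frac j{2R}+\frac1{4R}\sum_{i=2}^{d-1}s_{j,i}x_i\Big),$$
and let the other outputs be zero. This model has $R$ neurons in one block and is $4d$-stable on the unit ball.

Suppose $s$ and $s'$ differ at $(j,i)$, with $j$ minimal. Take $x_1=(2j+1)/(4R)$, $x_i=\frac12$ and all other coordinates zero. Then $\|x\|<1$, and exactly the neurons $1,\dots,j$ are active in both models. Hence
$$|f_s(x)-f_{s'}(x)|=\frac1{8R^2}>2\varepsilon.$$
No dataset can therefore succeed with probability above $1/2$ for both models. So at least $2^{R(d-2)}$ datasets are needed.

There are at most $2^{m(Nd+k)b+1}$ datasets in part 2, and at most $2^{mkb+1}$ in part 3. Taking logarithms gives both bounds. □

### C.2 Proof of Theorem 5.3

Here $O(\cdot)$ hides constants that depend only on $U$.

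**Encoding.** Encode a configuration by $O(1)$ bits per work cell, recording the symbol, head marker and state. Add the program-head position in binary and an acceptance bit. After complementing and reordering bits, the initial configuration on input $x$ is $(x,0,\dots,0)$. Halting configurations are fixed by the transition.

**One machine step.** Let $a$ be a power of two within a factor of two of $\min(\sqrt K,\ d/C_U)$. As in the classical table-lookup circuit, arrange the program in $\lceil K/a\rceil$ rows of $a$ bits.

Each row has one threshold gate, which tests the row address and outputs the row as a vector. At most one of these gates fires, so they can share $a$ output coordinates. Then $a$ AND gates and one OR gate select the current program bit.

Given that bit, each new cell depends on $O(1)$ bits. The acceptance bit and the move of the program head are ORs over cells. Changing a binary address by one takes constant depth and $O(\log K)$ gates of unbounded fan-in.

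One step is thus a layered threshold circuit of some constant depth $c$. It uses $O(s_0+a+\log K)$ coordinates, which is at most $d$ when $C_U$ is large. It has
$$O(s_0+a+\log K+K/a)=O(s_0+\sqrt K+K/d)$$
gates.

**One tied block.** Identify the circuit's last layer with its input layer, and update all layers simultaneously. The state remains a $0/1$ vector. After $ct$ rounds, the input layer holds the $t$-th configuration.

One round is a residual block with the following neurons:

- For each used coordinate $i$, subtract $\sigma(h_i+1)$ from that coordinate. One constant neuron adds $1$ back to all used coordinates. Together these erase the old state.
- Write each gate as $\mathbf 1[z>0]$, where $z$ has integer weights and a half-integer bias. Add its output vector times $2\sigma(z+\frac14)-2\sigma(z-\frac14)$.

Use this block $ct_0$ times, and read out the acceptance bit. The model computes $g$ with $R=O(s_0+\sqrt K+K/d)$ distinct neurons.

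**Stability.** Along every trajectory from $\mathcal X=\{0,1\}^s\times\{0\}$, all pre-activations have absolute value at least $\frac14$. The two ReLUs of each gate are both on or both off. Every block Jacobian is therefore the projection onto the unused coordinates.

So the model is $\Lambda$-stable on $\mathcal X$ with $\Lambda$ polynomial in $d$. Theorem 4.1 with $\varepsilon=1/3$ completes the proof. □
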